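# Vertex-Disjoint Packing of Steiner Trees in Planar Graphs: A Spacing Rule for Nets of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Consider the problem of routing $K$ nets by vertex-disjoint trees in a plane graph. We prove that a routing exists, and can be found in polynomial time, if any two terminals are at least $200K$ faces apart and any two terminals of the same net are joined by $200K$ internally disjoint paths. Neither bound depends on the number of terminals. For $K\ge2$, neither can be lowered to $K-1$, however large the other is made. For two nets in a plane triangulation with non-adjacent terminals, we find the exact connectivity threshold. Four internally disjoint terminal-free paths between every two terminals guarantee a routing, while with three the problem is NP-complete.*

**Keywords:** Steiner trees, Circuit layout, Planar graphs, Connectivity.

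## 1 Introduction

An instance of the Vertex-disjoint Packing of Steiner Trees problem (VPST) consists of a connected graph $G=(V,E)$ and disjoint non-empty sets of *terminals* $N_1,\ldots,N_K\subseteq V$, called *nets*. It is *feasible* if there are disjoint sets $T_j\supseteq N_j$ with every $G[T_j]$ connected. We write $N$ for the set of all terminals. Deciding feasibility is NP-complete already for two nets in a grid [5].

Uchoa and Poggi de Aragão [19] study the case of two nets with thousands of terminals. Their $p$-cross inequalities capture an obstruction caused by terminals that share a face, and they propose to repair infeasible instances by moving terminals. This suggests a question. *Is there a placement rule, imposed only on pairs of terminals, that guarantees feasibility no matter how large the nets are?*

For planar graphs the answer is yes. It suffices that the terminals are $200K$ faces apart and that each net is $200K$-connected (Theorem 1). Both requirements have the optimal order of growth (Theorem 3). The lower bound on spacing plays for $K$ nets the role that crosses play for two. For two nets in triangulations we obtain an exact threshold (Theorems 4 and 5).

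The closest previous work is by Robertson and Seymour [12]. They show that on a surface, a topologically possible routing exists in the graph if no short curve obstructs it, but the meaning of "short" depends on the number of terminals. So does the recent bound of Tang, Liu and Hong [16], by which two nets can be routed in any $2(|N|-1)$-connected graph. Spacing linear in $K$ has been used to route two-terminal nets in grids [4]. Schrijver [13] solves the planar problem when the homotopy types of the trees are given. Here the main task is to choose them.

Bounds independent of $|N|$ are known for weaker kinds of disjointness. Edge-connectivity $32K$ within each net gives $K$ edge-disjoint Steiner forests (Lau [10], as corrected by Zeng [20]). In planar graphs, linear connectivity gives element-disjoint Steiner trees and forests (Aazami et al. [1], Chekuri and Korula [3]). Those trees may cross one another at terminals, which VPST forbids. By Theorem 3, no amount of connectivity alone can remove such crossings.

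## 2 Formulation

Let $G$ be drawn on the sphere. For a terminal $t$, let $j(t)$ be the index of its net.

**Definition 1** *The* radial graph $\Gamma=\Gamma(G)$ *has one node for each vertex and each face of $G$. For each corner of a face it has an edge, drawn inside the face, from the face to the vertex at that corner. Every edge has length $1/2$, and $\ell(\gamma)$ denotes the length of a walk $\gamma$. The* spacing *of an instance is the least distance in $\Gamma$ between two distinct terminals.*

In a radial graph, "vertex" always means a node that is not a face. The length of a cycle of $\Gamma$ is its number of vertices. The length of a path between two vertices is one more than its number of interior vertices. Terminals on a common face are thus at distance 1.

**Definition 2** *A vertex-set is* $k$-connected *in $G$ if any two of its members are joined by $k$ internally disjoint paths of $G$.*

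We use the following standard fact together with Menger's theorem. A set $S\subseteq V\setminus\{s,t\}$ separates $s$ from $t$ in $G$ iff some cycle of $\Gamma$, with all its vertices in $S$, has $s$ and $t$ on different sides.

**Theorem 1** *Let $G$ be a connected plane graph with $K$ nets. If the spacing is at least $200K$ and each net is $200K$-connected, the instance is feasible. A solution can be found in polynomial time.*

We first prove the case in which different nets are also well connected to each other.

**Theorem 2** *Let $G$ be a connected plane graph with $K$ nets. If the spacing is at least $18K$ and $N$ is $30K$-connected, the instance is feasible.*

Both theorems need terminals of large degree. In a graph of small degree, such as a grid, one first contracts disjoint connected *pads*, one around each terminal. Any solution of the contracted instance expands to a solution in $G$.

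## 3 Feasibility Investigations

The idea is to run $K$ parallel wires around a tree that spans the terminals. In the Euclidean plane there is always room for parallel wires (compare [2]). In a graph, the tree must be chosen so that no curve is forced to cross more wires than its length allows. We first show that such a condition is sufficient, and then construct the tree.

### 3.1 Labelings of the Radial Graph

Let $A_j$ be the group of subsets of $N_j$ under symmetric difference, where each subset is identified with its complement in $N_j$. Let $\mathcal G=A_1*\cdots*A_K$ be the free product, and let $\pi_j:\mathcal G\to A_j$ be the homomorphism that erases the other factors.

Form a graph $\mathcal T$ with a node for each $g\in\mathcal G$ and, for each $j$, a node *of type $j$* for each coset $gA_j$. Join $g$ to $gA_j$ by an edge of length $1/2$. By the normal form theorem for free products, $\mathcal T$ is a tree [15]. We regard it as a metric space that includes the interior points of its edges, with distance $d$.

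The group $\mathcal G$ acts on $\mathcal T$ by left multiplication, preserving distances and types. Write $a_j$ for the node of the coset $A_j$, which is fixed by $A_j$. If $g$ is a product of $m$ elements of the factors, then $d(1,g)\le m$.

**Definition 3** *A* labeling *assigns an element $w(e)\in\mathcal G$ to each oriented edge of $\Gamma$, with inverse elements for opposite orientations. The label $w(\gamma)$ of a walk is the product of the labels along it.*

The next lemma is in the spirit of Schrijver's cut conditions and group labelings [13, 14]. A little slack in the inequality permits a short direct proof.

**Lemma 1** *An instance is feasible if there are a labeling $w$ and a number $0<\theta<1$ such that:*

*(a) $\pi_j(w(C))\ne1$ for every cycle $C$ of $\Gamma$ that avoids $N_j$ and has terminals of $N_j$ on both sides;*

*(b) $d(a_{j(s)},w(\gamma)a_{j(t)})\le\theta\,\ell(\gamma)$ for every walk $\gamma$ of $\Gamma$ from a terminal $s$ to a terminal $t$, possibly with $s=t$.*

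**Proof:** Let $\eta=(1+\theta)/2$. For a walk $\gamma$ ending at a terminal $t$, put $q_\gamma=w(\gamma)a_{j(t)}$. For each node $x$ of $\Gamma$, define a function on $\mathcal T$ by
$$F_x(y)=\sup\{\,d(y,q_\gamma)-\eta\,\ell(\gamma)\;:\;\gamma\text{ is a walk from }x\text{ to a terminal}\,\}.$$

Fix one such walk $\gamma_0$. Applying (b) to $\gamma_0^{-1}\gamma$ gives $d(q_{\gamma_0},q_\gamma)\le\theta(\ell(\gamma_0)+\ell(\gamma))$. So the term of $\gamma$ never exceeds the term of $\gamma_0$ if
$$(\eta-\theta)\,\ell(\gamma)\ge(\eta+\theta)\,\ell(\gamma_0).\tag{1}$$
Hence $F_x$ is the maximum of finitely many terms. If $x$ is a terminal, taking $\gamma_0$ of length zero shows that $F_x(y)=d(y,a_{j(x)})$.

Call a function $c+d(\cdot,p)$ a *cone* with *apex* $p$. The maximum of two cones on a tree is again a cone. Indeed, if neither dominates the other, they agree at a point $p''$ of the segment between their apexes $p$ and $p'$. For every $y$, the point $p''$ lies on $[y,p]$ or on $[y,p']$, so the maximum is a cone with apex $p''$. Therefore $F_x=c_x+d(\cdot,p_x)$ for some $c_x$ and $p_x$, and $p_t=a_{j(t)}$ for every terminal $t$.

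Let $e$ be an edge from $x$ to $x'$. Prefixing walks by $e$ or by its reverse gives
$$|F_x(w(e)y)-F_{x'}(y)|\le\eta/2\quad\text{for all }y.$$
Put $D=d(p_x,w(e)p_{x'})$. Taking $y=p_{x'}$ gives $D+c_x-c_{x'}\le\eta/2$, and taking $y=w(e)^{-1}p_x$ gives $D+c_{x'}-c_x\le\eta/2$. Thus
$$d(p_x,w(e)p_{x'})\le\eta/2.\tag{2}$$

Let $U_j$ be the set of vertices $v$ such that $p_v$ is at distance less than $1/2$ from a node of type $j$. Coset nodes are at distance at least 1 from each other, so the sets $U_j$ are disjoint. Also $N_j\subseteq U_j$. It remains to show that $N_j$ lies in one component of $G[U_j]$.

Suppose not. Then some cycle $C$ of $\Gamma$, with vertices $v_0,\ldots,v_m=v_0$ outside $U_j$, has terminals of $N_j$ on both sides. Let $g_i$ be the label of the part of $C$ from $v_0$ to $v_i$, so that $g_0=1$ and $g_m=w(C)$. Each point $g_ip_{v_i}$ is at distance at least $1/2$ from all nodes of type $j$. By (2), consecutive points are at distance at most $\eta<1$. So they all lie in one component of the space obtained from $\mathcal T$ by removing the nodes of type $j$.

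It follows that $w(C)$ maps this component to itself. The component contains a group element $g$, and $\pi_j$ is constant on its group elements. Hence $\pi_j(w(C)g)=\pi_j(g)$, contradicting (a). ■

### 3.2 From Thin Trees to Labelings

The following lemma combines the reduction of Hind and Oellermann [8] with the thin-tree construction of Oveis Gharan and Saberi [11]. It is proved in the appendix. A walk is *reduced* if it never traverses an edge and immediately returns along it.

**Lemma 2** *Let $q$ be a positive integer, and let $N$ be independent and $5q$-connected, with $|N|\ge2$. There are a connected plane graph $G'$, obtained from $G$ by deleting and contracting edges between non-terminals, and a tree $\tau$ with vertex-set $N$ drawn on the sphere, such that:*

*(i) outside $N$, the tree $\tau$ meets $\Gamma(G')$ only by crossing certain* marked *edges of $\Gamma(G')-N$, once each;*

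*(ii) a reduced walk of length $\ell$ in $\Gamma(G')-N$ traverses marked edges at most $1+2\ell/q$ times.*

**Proof of Theorem 2:** Assume $|N|\ge2$ and apply Lemma 2 with $q=6K$. Perform the contractions by shrinking edges continuously, away from the terminals. Each vertex, face and corner of $G$ becomes part of a vertex, face or corner of $G'$. This gives a graph homomorphism $\varphi:\Gamma\to\Gamma(G')$ that fixes the terminals and sends no other node to a terminal. Each walk $\gamma$ can be deformed into $\varphi\gamma$ without sweeping over a terminal.

Take a thin closed neighborhood of $\tau$. At each terminal, cut out a narrow wedge that reaches the terminal and otherwise avoids $\tau$ and $\Gamma(G')$. The result is a closed disc $\Delta$ with $N$ on its boundary. The edges of $\Gamma(G')$ meet it as follows:

- a marked edge crosses $\partial\Delta$ twice;
- an edge at a terminal crosses $\partial\Delta$ once and reaches the terminal from inside $\Delta$;
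- every other edge misses $\Delta$.

Number the terminals $t_1,\ldots,t_n$ along $\partial\Delta$. Let $\Sigma_i$ be the open boundary arc from $t_i$ to $t_{i+1}$, with indices modulo $n$. Define
$$X_{i,j}=\{t_1,\ldots,t_i\}\cap N_j\in A_j,\qquad \omega_i=X_{i,1}X_{i,2}\cdots X_{i,K}.$$
Note that $\omega_0=\omega_n=1$. The factors of $\omega_i$ stand for $K$ wires running along $\Sigma_i$.

For $t=t_i\in N_j$, put $\alpha_t=X_{i,1}\cdots X_{i,j-1}$ and $b_t=\alpha_ta_j$. Then $d(1,b_t)\le K-1/2$. The products $\omega_{i-1}$ and $\omega_i$ differ only in their $j$-th factor, so
$$\omega_i\omega_{i-1}^{-1}\in\alpha_tA_j\alpha_t^{-1},\quad\text{and this element fixes }b_t.\tag{3}$$

For a curve $\gamma$, let $W(\gamma)$ be the ordered product with a factor $\omega_i$ for each crossing of $\Sigma_i$ out of $\Delta$, and a factor $\omega_i^{-1}$ for each crossing of $\Sigma_i$ into $\Delta$. This product is unchanged by deformations that fix the curve near its ends and sweep over no terminal. Put $\alpha_x=1$ for every node $x\notin N$. Label each edge $e$ of $\Gamma$, from $x$ to $x'$, by
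$$w(e)=\alpha_x^{-1}\,W(\varphi e)\,\alpha_{x'}.$$
We verify the conditions of Lemma 1 with $\theta=1-1/(18K)$.

*Condition (a).* Let $C$ avoid $N_j$ and separate $t_h,t_k\in N_j$, where $h<k$. If $\varphi C$ touches terminals of other nets, push it slightly into $\Delta$ there. The resulting curve is homotopic to $C$ in the sphere minus $\{t_h,t_k\}$. So it crosses $\Sigma_h\cup\cdots\cup\Sigma_{k-1}$ an odd number of times.

Now $\pi_j(w(C))$ is the symmetric difference of the sets $X_{i,j}$, one for each crossing of an arc $\Sigma_i$. The set $X_{i,j}$ contains exactly one of $t_h,t_k$ iff $h\le i<k$. Hence the symmetric difference contains exactly one of them, and it is not the identity of $A_j$.

*Condition (b).* By the triangle inequality, it suffices to consider a walk $\gamma$ from $s$ to $t$ with no interior terminal. Let $\ell>0$ be its length. The quantity to be bounded equals $d(b_s,W(\varphi\gamma)b_t)$.

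Case 1: $\ell\ge18K$. Cancel immediate reversals in the part of $\varphi\gamma$ that lies in $\Gamma(G')-N$. This does not change $W$. By Lemma 2, there remain $m\le1+\ell/(3K)$ traversals of marked edges. So $W(\varphi\gamma)$ is a product of $2m+2$ elements $\omega_i^{\pm1}$, and
$$d(b_s,W(\varphi\gamma)b_t)\le(2m+2)K+2K-1\le6K-1+\tfrac23\ell\le\theta\ell.$$

Case 2: $\ell<18K$. The spacing forces $s=t$, say $t=t_i$. The walk has fewer than $30K$ vertices, so the other terminals lie in a tree of $G$ disjoint from $\gamma$. The complement of that tree in the sphere is an open disc containing $\gamma$, and its only terminal is $t$. Thus $\gamma$, and with it $\varphi\gamma$, can be shrunk into a small neighborhood of $t$ without sweeping over a terminal. It follows that $W(\varphi\gamma)$ is a power of $\omega_i\omega_{i-1}^{-1}$. By (3), the distance is zero. ■

### 3.3 From Connectivity of $N$ to Connectivity of the Nets

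If $N$ is not well connected, we cut the instance along a short cycle of $\Gamma$. The side with more nets receives a margin beyond the cycle and loses almost nothing. The other side pays for the margin, which it can afford because it has at most half of the nets. A similar halving appears in the separator lemma of [3].

For $X\subseteq V$, the *$X$-length* of a closed walk of $\Gamma$ is its number of visits to $X$. The $X$-length of a walk between two distinct terminals is one more than its number of interior visits to $X$.

**Lemma 3** *Consider some nets contained in $X$, with pairwise non-adjacent terminals.*

*(i) If every path of $\Gamma$ between two of their terminals has $X$-length at least $r$, these nets have spacing at least $r$ in each component of $G[X]$.*

*(ii) If every cycle of $\Gamma$ separating two terminals of a net has $X$-length at least $r$, that net is $r$-connected in $G[X]$.*

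**Proof:** Two vertices on a common face of a component of $G[X]$ are joined by a curve that closely follows the boundary of that face. Each edge of $G$ crossed by the curve has an end outside $X$. Sliding each crossing to that end gives a walk of $\Gamma$ with no interior vertex in $X$. This proves (i). For (ii), if $S$ separates two terminals in $G[X]$, then $S\cup(V\setminus X)$ separates them in $G$. ■

**Proof of Theorem 1 (existence):** We use induction on $K$. The case $K=1$ is trivial. If some net is a single vertex, delete it. This lowers the lengths in Lemma 3 by at most one, so induction applies to each remaining component. Assume then that every net has at least two terminals.

If $N$ is $30K$-connected, Theorem 2 applies. Otherwise some cycle $\nu$ of $\Gamma$, of length less than $30K$, has terminals in both of its open sides $D_1$ and $D_2$. At most one terminal lies on $\nu$, and no net meets both sides. So each net meets exactly one side, and we assign it to that side. Let $K_i$ nets be assigned to side $i$, where $1\le K_1\le K/2$.

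Choose a node $o$ of $\nu$, opposite to the terminal on $\nu$ if there is one. Define:

- $B$, the set of nodes at distance at most $46K$ from $o$ in $\Gamma-N$;
- $Z$, the set of terminals at distance at most $46K+1$ from $o$ in $\Gamma$.

The spacing gives $|Z|\le1$. Every node of $\nu$ is in $Z$ or is within distance $15K$ of $o$ in $\Gamma-N$.

Let $X_2$ consist of the vertices in $D_2\cup B$ and the terminals of side 2. Let $X_1=V\setminus X_2$. Then $X_i$ contains the nets of side $i$, and $X_2\subseteq D_2\cup B\cup Z$. We show that induction applies to the components of $G[X_1]$ and $G[X_2]$.

*Side 1, spacing.* Take a path of $\Gamma$ between two terminals of side 1. If it avoids $B\cup Z$, all its vertices lie in $X_1$. Otherwise, its first and last nodes in $B\cup Z$ are at distance at most $92K+2$. The parts before the first node and after the last therefore have total length at least $108K-2$, and their interior vertices lie in $X_1$. In both cases the $X_1$-length is at least $108K-3\ge200K_1$.

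*Side 1, connectivity.* Take $200K$ internally disjoint paths between two terminals $s,t$ of a net of side 1. They cut the sphere into cyclically ordered regions. Each node of $B$ is reached from $o$ by a walk that avoids $s$ and $t$ and visits at most $46K$ vertices after $o$. So $B$ can meet only the $46K$ nearest paths in each cyclic direction, and a path through $o$. At most one further path has an interior vertex in $Z$.

At least $108K-2\ge200K_1$ paths remain. Each has an end in $D_1$ and no interior vertex in $B\cup Z$, so it lies in $G[X_1]$.

*Side 2.* Let $\gamma$ be either a path of $\Gamma$ between two terminals $s,t$ of side 2, or a cycle of $\Gamma$ separating two terminals $s,t$ of one net of side 2. We show that its $X_2$-length is at least $200K-1\ge200K_2$.

The terminals $s$ and $t$ are joined by an arc whose interior lies in $D_2$. In the cycle case $\gamma$ must cross this arc, and in the path case one of its ends is in $D_2$. So $\gamma$ is not contained in the closure of $D_1$.

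Call a vertex *lost* if it is outside $X_2\cup Z$. Each lost vertex of $\gamma$ lies on a subpath $\delta$ with distinct ends on $\nu$ and interior in $D_1$. The lost vertex splits $\delta$ into two parts, at least one of which avoids $Z$. Follow that part from $\nu$ to its first vertex $v\notin B$. Since $v$ is within distance $46K+1$ of $o$ and $v\notin Z$, it is not a terminal. The portion followed is thus a path of $\Gamma-N$, and its length exceeds $46K-15K$. Hence $\delta$ has at least $30K$ interior vertices in $B$.

Replace each such $\delta$ by an arc of $\nu$ with the same ends and no interior node in $Z$. This does not increase the $X_2$-length. The resulting walk has no lost vertex and visits $Z$ at most once. Its ordinary length therefore exceeds the $X_2$-length of $\gamma$ by at most one.

In the path case, the new walk still joins $s$ to $t$. In the cycle case, it avoids $s$ and $t$ and was changed only in the closure of $D_1$. It then still crosses the arc above an odd number of times, so it contains a cycle separating $s$ from $t$. In both cases its length is at least $200K$, as required.

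By Lemma 3 and induction, the nets of side $i$ can be routed in $G[X_i]$. Since $X_1$ and $X_2$ are disjoint, the instance is feasible. ■

## 4 Routing Algorithm

We now justify the running time in Theorem 1. The induction of Section 3.3 splits the instance at most $K-1$ times, using minimum cuts and breadth-first search. The construction in Lemma 2 uses polynomially many minimum-cut computations. What remains is to compute the apexes $p_x$ of Lemma 1.

With $\theta=1-1/(18K)$, inequality (1) shows that only walks with $O(K|V|)$ edges matter. Start with $F_t=d(\cdot,a_{j(t)})$ at the terminals and $F_x=-\infty$ elsewhere. Then perform $O(K|V|)$ rounds of Bellman–Ford updates
$$F_x(y)\longleftarrow\max\{F_x(y),\;F_{x'}(w(e)^{-1}y)-\eta/2\}$$
over all oriented edges $e$ from $x$ to $x'$.

Every finite function that occurs is a cone, so it is stored as a constant and an apex. An apex is given by a reduced word, a type and an offset along an edge. Each letter of a word is a subset of a net. One update increases the largest word length by $O(K)$ and at most doubles the common denominator. All data therefore have polynomial size. Finally, $T_j$ is the component of $G[U_j]$ that contains $N_j$.

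## 5 Infeasible Instances

**Theorem 3** *For every $K\ge2$ and every $r$, there are infeasible plane instances with $K$ nets in which:*

*(i) the spacing is at least $r$ and $N$ is $(K-1)$-connected;*

*(ii) the spacing is $K-1$ and $N$ is $r$-connected.*

**Proof:** (i) Take two large grids. In each, contract $K$ squares of side $K$ to terminals, one for each net. Place the squares in distinct rows and columns, far from each other and from the border. Join the two grids by $K-1$ disjoint edges between their facing sides. Each of the $K$ nets needs one of these edges.

(ii) Assume $r>K$. Take a cylindrical grid whose rows are cycles of length $c=r(r+K-2)$. It consists of $3^{c+1}+2$ *periods*, each formed by $K$ blocks of $2r+1$ rows.

In each period, turn the middle row of the $j$-th block into a *fence* of net $j$. To do so, choose $r$ segments of $r$ consecutive vertices, with $K-2$ vertices between successive segments, and contract each segment to a terminal of $N_j$. All fences use the same columns. The spacing is $K-1$.

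To check connectivity, delete fewer than $r$ vertices other than two terminals $s$ and $t$. One of the $r$ rows below $s$ is intact, and so is one of the $r$ columns from $s$ to that row. The same holds for $t$. If these two rows differ, they are joined by $r$ disjoint columns, one for each segment of a fence, and one of these columns is intact. So $N$ is $r$-connected.

Suppose that $T_1,\ldots,T_K$ is a solution. A *band* $I$ is a union of consecutive periods. A *strand* of $I$ is a component of some $G[T_j\cap I]$ that meets both the first and the last row of $I$. Let $n(I)\le c$ be the number of strands. If $I'\subseteq I$, each strand of $I$ contains a strand of $I'$, so $n(I')\ge n(I)$.

Start with the band of all periods but the first and the last. Whenever the first or last third of the current band has more strands than the band itself, pass to that third. This happens at most $c$ times. We end with a band $I$, with thirds $I^-,I^0,I^+$, such that
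$$n(I^-)=n(I)=n(I^+).$$
Hence every strand of $I^-$ or $I^+$ lies in a strand of $I$.

Each net has terminals on both sides of $I$, so $n(I)\ge K$. For the same reason, if $t\in N_j$ lies in $I^0$, its component in $G[T_j\cap I]$ contains a strand of $I^-$ or $I^+$. Therefore every terminal in $I^0$ lies in a strand of $I$.

In each strand of $I$, choose a path from the first row to the last that meets those rows only at its ends. Let $P_1,\ldots,P_{K-1}$ be cyclically consecutive chosen paths. Let $R$ be the closed strip from $P_1$ to $P_{K-1}$ that contains these and no other chosen path (for $K=2$, let $R=P_1$). Some net $j$ owns none of these paths.

A fence of net $j$ in $I^0$ goes around the cylinder, so it has a subpath in $R$ meeting all of $P_1,\ldots,P_{K-1}$. This subpath has at least $K-1$ vertices, so it contains a terminal of $N_j$. The strand of that terminal avoids $P_1$ and $P_{K-1}$, and hence lies in $R$. Its chosen path contradicts the definition of $R$. ■

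## 6 Two Nets in Triangulations

In a triangulation, spacing at least 2 just means that $N$ is independent. Call a path *free* if it has no interior terminal.

We use Tutte's theorem [18, 17]. A *bridge* of a cycle $C$ is either a chord of $C$, or a component of the graph minus $V(C)$ together with its edges to $C$. Its *attachments* are its vertices on $C$. The theorem says the following. If $e$ is an edge of a facial cycle $C_0$ of a 2-connected plane graph, there is a cycle $C$ through $e$ such that every bridge has at most three attachments, and every bridge containing an edge of $C_0$ has at most two. Parallel edges are handled by subdivision.

Tutte cycles in the dual are a known tool for vertex partitions (see [9]). The proof below finds two connected sets that both touch the terminals, a structure studied as a rooted $K_{2,t}$ minor in [6].

**Theorem 4** *Let $G$ be a simple plane triangulation and let $N$ be independent. Suppose that some terminal $t_0$ is joined to each other terminal by four internally disjoint free paths. Then every partition of $N$ into two nets is feasible.*

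**Proof:** Let $H=G-(N\setminus\{t_0\})$. Each deleted terminal $s$ leaves its own face $f_s$, bounded by the cycle of its neighbors. All faces of $H$ are bounded by cycles, so $H$ and its dual $H^*$ are 2-connected. Let $C_0$ be the facial cycle of $H^*$ formed by the triangles at $t_0$. Let $C$ be given by Tutte's theorem for some edge of $C_0$.

Suppose that some $f_s$ is not on $C$, and let $Q$ be the bridge containing it. The edges of $Q$ at its attachments form a minimal edge cut of $H^*$. They are dual to a cycle $Y$ of $H$. Call the side of $Y$ that contains $f_s$ the inside.

Case 1: $Q$ contains an edge of $C_0$. As $C_0$ also has an edge in $C$, both attachments of $Q$ lie on $C_0$. They have degree three in $H^*$, so each has just one edge in $Q$. Then $Y$ has two edges, which is impossible in a simple graph.

Case 2: $Q$ contains no edge of $C_0$. Then $t_0$ is strictly outside $Y$. Since $Q$ is drawn on one side of $C$, the edges to any one attachment occur consecutively along $Y$. So $Y$ consists of at most three subpaths, each bordering a single face on the outside. Only the ends of these subpaths have edges going outside. These at most three vertices meet every free path from $s$ to $t_0$, a contradiction.

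Thus $C$ passes through every $f_s$. It splits $V(H)$ into two connected sets, and each deleted terminal has a neighbor in both. Give the set containing $t_0$ to the net of $t_0$, and the other set to the other net. Then add each remaining terminal to the set of its net. ■

**Theorem 5** *For every fixed $r\ge2$, feasibility for two nets is NP-complete in simple plane triangulations with spacing at least $r$ in which any two terminals are joined by three internally disjoint free paths.*

**Proof:** Membership in NP is clear. Hamiltonicity is NP-complete for 3-connected cubic planar graphs $J$ [7]. Let $G_0$ be the triangulation dual to $J$. In each face $abc$ of $G_0$, add a vertex $z$ adjacent to $a$, $b$ and $c$. Inside $abz$, draw $r$ nested disjoint triangles, triangulate the annuli between them, and put a terminal of $N_1$ of degree three in the innermost one. Do the same inside $acz$ with a terminal of $N_2$.

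The spacing is at least $r$. Deleting any set of terminals leaves a triangulation, which is 3-connected, so the free paths exist.

A solution can be extended to a partition of all vertices into two connected sets. Their restrictions to $G_0$ are connected, because a path through the inside of a triangle can be replaced by one of its edges. Each net has terminals inside and outside every face of $G_0$, so every such face has corners in both sets. The cut between the two sets is therefore dual to a Hamiltonian cycle of $J$.

Conversely, a Hamiltonian cycle of $J$ splits $V(G_0)$ into two connected sets, both meeting every face. In each face $abc$, put $z$ in the set that does not contain $a$. That set contains $b$ or $c$, so it stays connected. Now $abz$ and $acz$ both have corners in both sets. Give all vertices inside $abz$ to net 1, and all vertices inside $acz$ to net 2. This is a solution. ■

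## 7 Final Remarks

The results have a polyhedral reading. Let $P(G)$ be the polytope of [19], the convex hull of the incidence vectors of the connected vertex-sets with connected complement. Suppose that $N$ satisfies the hypotheses of Theorem 4, or those of Theorem 2 with $K=2$. Then the projection of $P(G)$ onto the coordinates in $N$ is the whole unit cube. So every valid inequality supported on $N$ follows from the bounds $0\le x_i\le1$, however large $N$ is.

Planarity cannot simply be dropped. Take a clique on $2r-1$ vertices, with $r\ge2$. For each $r$-subset of the clique, add one terminal of each of two nets, and join it to the members of the subset by long internally disjoint paths. The terminals are $r$-connected and arbitrarily far apart in the graph. But one of $T_1,T_2$ has fewer than $r$ clique vertices. It misses some $r$-subset, so the corresponding terminal is cut off.

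We have not optimized the constants. For $K\ge2$, the smallest bound that can replace $200K$ in Theorem 1 lies between $K$ and $200K$. If $N$ may be assumed as highly connected as desired, the spacing threshold lies between $K$ and $18K$. The exact values remain open.

## Appendix

**Proof of Lemma 2:** Call the independent set $N$ *$k$-element-connected* if no set of fewer than $k$ non-terminals separates two terminals. Hind and Oellermann [8] (see also [3, Theorem 1.3]) prove that, for any edge between two non-terminals, either its deletion or its contraction preserves this property.

Apply this with $k=5q$ as long as such an edge exists, discarding loops. If the edge is a cut edge, one of its sides has no terminal, so we may contract it. We obtain a connected plane graph $G'$ in which every edge joins a terminal to a non-terminal.

Let $H=\Gamma(G')-N$. A cycle of $H$ passes through some non-terminal by two different corners. That non-terminal has a neighbor on each side of the cycle, and these neighbors are terminals. So the cycle contains at least $5q$ non-terminals, and hence at least $10q$ edges.

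Each edge $e$ of $H$ is a corner at a non-terminal $v$, between consecutive edges $vs$ and $vs'$ (which coincide if $v$ has degree one). Draw an arc from $s$ to $s'$ alongside these edges, crossing $e$ and no other edge of $\Gamma(G')$. These arcs form a plane graph $M$ on $N$. Its faces are discs, one around each non-terminal and one inside each face of $G'$. So $M$ is connected and $H$ is its dual.

A *thread* is a path, possibly with equal ends, whose interior nodes have degree two. Starting from $H$, repeat the following steps while a cycle remains:

1. Prune nodes of degree at most one until there are none.
2. Choose a thread that lies on a cycle and has at least $2q$ edges.
3. Mark a middle edge of this thread and delete it.

Such a thread exists. This is clear if the current graph is a cycle. Otherwise, suppressing the nodes of degree two gives a plane multigraph of minimum degree at least three. By Euler's formula it has a cycle with at most five edges, and one of them represents at least $10q/5$ edges of $H$.

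Each marked edge lies on a cycle when it is deleted, and pruning destroys no cycle. So the unmarked edges form a spanning tree of $H$. By duality, the arcs that cross marked edges form a spanning tree $\tau$ of $M$. This proves (i).

For (ii), consider two successive traversals of marked edges $e$ and $e'$ on a reduced walk, possibly with $e=e'$. Reversing the walk if necessary, assume that $e$ is marked no later than $e'$. Just before $e$ is marked, the whole subwalk from $e$ to $e'$ is still present. Indeed, the first of its edges to be pruned would have had another edge of the subwalk at each end, which is impossible.

After $e$, the subwalk must therefore follow the thread of $e$ for at least $q-1$ edges. These edges are never marked, since they lie on no cycle once $e$ is deleted. So a reduced walk with $m$ traversals of marked edges has at least $q(m-1)$ edges. If its length is $\ell$, then $q(m-1)\le2\ell$. ■
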